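# Approximation Algorithms for the Assembly Problem with Time-Dependent Ordering Costs

Claude

*Autonomous unpublished manuscript*

We study the multistage assembly problem with deterministic, dynamic demand when the fixed cost of ordering each item may change arbitrarily from period to period. Levi, Roundy, and Shmoys gave a 2-approximation algorithm for stationary ordering costs. They also observed that the problem then contains the joint replenishment problem, and that arbitrary ordering costs make joint replenishment as hard to approximate as set cover. We show that the assembly problem does not inherit this hardness.

Under their assumption that echelon holding costs are nonnegative and monotone, we give a deterministic 4-approximation algorithm for every assembly tree and all nonnegative time-dependent ordering costs. The algorithm rounds the multicommodity linear-programming (LP) relaxation. It pays at most four times the fractional ordering cost plus the fractional holding cost. When holding and back order costs accrue at nonnegative per-period rates, which may also depend on time, we obtain a 9-approximation algorithm for the problem in which the end product can be back ordered.

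*Key words:* approximation algorithms; randomized rounding; inventory models

*MSC subject classification:* Primary: 90B05; secondary: 68W25

## 1. Introduction.

In this paper, we study the *assembly problem* with ordering costs that vary over time. There are $N$ items, which form an in-tree rooted at item 1, and there are $T$ periods. Each item $i>1$ is a component of a single item $\sigma(i)<i$, and a unit of any item is made from one unit of each of its components. Item 1 faces a known demand $d_t\ge0$ in period $t$. An order of item $i$ in period $s$ costs $K^i_s\ge0$, whatever its size. We assume nothing else about these numbers, so they can describe seasonal tariffs, delivery calendars, or plant shutdowns.

A *schedule for period $t$* is a vector $e\in\{1,\dots,t\}^N$ with $e_i\le e_{\sigma(i)}$ for all $i>1$. Its entry $e_i$ is the period in which item $i$ is ordered. A *policy* chooses a schedule $e(t)$ for each period in $D=\{t:d_t>0\}$, which we assume to be nonempty. It pays $K^i_s$ once if $e_i(t)=s$ for some $t$. It also pays the *echelon holding cost* $H^i_{e_i(t),t}$ for each item $i$ and each $t\in D$. Following Levi, Roundy, and Shmoys [12], we require only that $H^i_{st}$ be nonnegative and nonincreasing in $s$. This covers linear holding costs as well as perishable components. Splitting a demand between two schedules never helps, because their coordinatewise maximum is a schedule at least as good as either.

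For stationary ordering costs, Levi et al. [12] gave a primal-dual 2-approximation algorithm, extending a guarantee of Roundy [16] to general holding costs. They made two further remarks. First, the joint replenishment problem (JRP) reduces to the two-stage assembly problem. Second, set cover reduces to the JRP with arbitrary time-dependent ordering costs. Together, these remarks suggest that no constant guarantee is possible in our model. We ask whether this is so.

The remarks cannot in fact be combined. The first depends on the optimality of *nested* policies, in which item $\sigma(i)$ is ordered whenever item $i$ is, and such policies are no longer optimal. To see this, take a set cover instance and create one period for each set and one component of item 1 for each element. Item 1 costs 1 to order. A component is free in the periods whose sets contain its element, and is prohibitively expensive otherwise. There is one demand, in the last period, and there are no holding costs. The best nested policy is a minimum set cover, whereas the best policy costs 1.

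Nesting can fail even if the costs of components only rise. Take two items and two periods, with $K^1=(M,1)$, $K^2=(1,M)$, demand only in period 2, and no holding costs. For $M\ge1$ the optimum is 2, and every nested policy costs at least $M+1$. The extension to such costs noted in [12, §5.4] should therefore be read as a comparison with the best nested policy. For our model, the LP of [12] is not a relaxation.

Our main result is a deterministic 4-approximation algorithm for the model above, on trees of any depth and degree (Theorem 3.1). It also bounds the integrality gap of the multicommodity formulation by 4 under these holding costs. For stationary ordering costs, the factor 2 of [12] is of course better. Our theorem also applies to message aggregation on trees with time-varying link costs, and to distribution trees in which holding costs depend on the age of the goods but not on their location.

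Our second result concerns back orders, which are treated in [12] for single-item lot-sizing and the JRP, but not for the assembly problem. In an assembly system, a late delivery prolongs the holding of every component, so the choice of a delivery date couples all of the items. We give a 9-approximation algorithm when echelon holding costs and back order costs accrue at nonnegative per-period rates (Theorem 4.1). The rates and the ordering costs may all depend on time.

To our knowledge, no guarantee independent of both the tree and the horizon was known for either problem. With back orders, we know of none even for stationary ordering costs. Serial systems can be solved by dynamic programming (Zangwill [18]), and assembly systems have long been attacked by integer programming (Afentakis et al. [1], Pochet and Wolsey [15]). Levi and Yedidsion [14] proved NP-hardness with stationary ordering costs and additive holding costs. For the one-warehouse multiretailer problem, the 1.8-approximation algorithm of Levi et al. [13] lets the warehouse ordering cost vary over time, but not those of the retailers. Stauffer [17] treated $k$-echelon extensions of that problem, some with back orders, and obtained guarantees linear in $k$. The results of Cheung et al. [8] and Bosman and Olver [4] on submodular ordering costs use the same cost function in every period. The closest general bound comes from cut problems. If every holding cost is zero or prohibitive, our problem is a directed multicut problem with linearly ordered sinks. The flow-cut bound of Chekuri et al. [6] then gives a factor of $O(\log T)$; see also Chekuri and Madan [7].

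Several ingredients of our rounding have precedents. Bertsimas et al. [2] used common random thresholds to round related variables together. Kleinberg and Tardos [11] and Buchbinder et al. [5] drew randomness separately for each label so that nearby fractional points usually receive the same label. Geulen et al. [10] retained a previous decision with a probability equal to a ratio of successive weights. Finally, Lemma 3.1 is a form of the familiar Monge property of planar distances (see, e.g., Fakcharoenphol and Rao [9]). What we add is a rounding rule based on *squared ratios* of fractional quantities for consecutive periods. The Monge property makes this rule consistent across the whole tree, and the square keeps the number of orders under control.

In §2, we present the LP and the rounding procedure. In §3, we prove the factor 4 and derive its consequences for aggregation and distribution. Back orders are the subject of §4, and §5 lists some open problems.

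## 2. A rounding framework.

We first explain the idea informally. The LP gives each demand a probability distribution over schedules. Sampling from these distributions preserves the holding cost, but the samples must also share their orders. Suppose that there is one item, that $1/k$ of an order is placed in every period, and that each demand is spread evenly over the last $k$ periods. If all demands use the same quantile, we order in nearly every period. If they sample independently, we order in a constant fraction of the periods.

Our procedure instead moves forward in time and maintains a current schedule. Each period makes an independent random *proposal*, and each item adopts its proposed date if that is later than its current one. A date is unlikely to be replaced while much of the fractional solution still lies at or before it. It is certain to be replaced once none does.

We now give the details. The multicommodity relaxation (see [15]) can be written as

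$$
\text{minimize}\quad \sum_{i=1}^N\sum_{s=1}^T K^i_sy^i_s+\sum_{i=1}^N\sum_{t\in D}\sum_{s=1}^t H^i_{st}x^i_{st} \tag{P}
$$

subject to the following constraints, for all $t\in D$:

$$
\sum_{s=1}^t x^i_{st}=1,\qquad i=1,\dots,N, \tag{1}
$$

$$
\sum_{u=s}^t x^i_{ut}\le\sum_{u=s}^t x^{\sigma(i)}_{ut},\qquad i=2,\dots,N,\ \ s=1,\dots,t, \tag{2}
$$

$$
0\le x^i_{st}\le y^i_s,\qquad i=1,\dots,N,\ \ s=1,\dots,t, \tag{3}
$$

together with $y\ge0$. We write $K(y)$ and $H(x)$ for the two parts of the objective. Each policy gives a 0–1 solution of the same cost.

A nonnegative array $(x^i_s)$, indexed by items $i$ and periods $s\le t$, is a *fractional schedule for $t$* if it satisfies (1) and (2). It *fits under $y$* if $x^i_s\le y^i_s$ throughout. The marginal probabilities of a random schedule form a fractional schedule. Conversely, given a fractional schedule, draw $\theta$ uniformly from $(0,1)$ and set

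$$
e_i=\max\Big\{s:\sum_{u=s}^t x^i_u\ge\theta\Big\}. \tag{4}
$$

By (2), this is a schedule. It has marginals $x$ and takes at most $NT$ values.

The rounding procedure uses only $y$. For $s=1,\dots,T+1$ and $t=0,\dots,T$, define $\delta^i_s(t)=0$ if $s>t$. For $s\le t$, define

$$
\delta^1_s(t)=y^1_s+\delta^1_{s+1}(t),\qquad
\delta^i_s(t)=\min\big\{y^i_s+\delta^i_{s+1}(t),\ \delta^{\sigma(i)}_s(t)\big\}\quad(i>1). \tag{5}
$$

For $i>1$, the recursion also holds when $t<s\le T$, because both sides are then zero.

These numbers are distances. Form a graph with an arc of length $y^i_s$ from $(i,s)$ to $(i,s+1)$, and an arc of length zero from $(i,s)$ to $(\sigma(i),s)$. For $s\le t$, the distance from $(i,s)$ to $(1,t+1)$ is $\delta^i_s(t)$.

Next, with the convention $0/0=0$, let

$$
z^i_s(t)=\max\{0,\,1-\delta^i_s(t)\},\qquad
\rho^i_s(t)=\frac{z^i_s(t)}{z^i_s(t-1)}\quad(t\ge1).
$$

We shall see that $z^i_s(t)$ is nonincreasing in $t$, so the ratios are well defined. We shall also see that any fractional schedule for $t$ that fits under $y$ orders at least a fraction $z^i_s(t)$ of item $i$ before period $s$.

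The procedure starts with $e(0)=(0,\dots,0)$ and performs the following steps for $t=1,\dots,T$.

*Step 1.* Draw $U_t$ uniformly from $(0,1)$, independently of the earlier draws.

*Step 2.* For each item $i$, let $a_i(t)$ be the largest $s\in\{1,\dots,T\}$ with $\rho^i_s(t)^2<U_t$, or 0 if there is none. The vector $a(t)$ is the proposal of period $t$.

*Step 3.* Set $e_i(t)=\max\{e_i(t-1),a_i(t)\}$ for each item $i$.

Each demand $t\in D$ is served according to $e(t)$.

## 3. The assembly problem without back orders.

In this section, we show that the procedure always returns a feasible policy, and we bound its cost.

### 3.1. Analysis of the rounding procedure.

For functions $f,g$ on $\{0,\dots,T\}$ that vanish at 0, write $f\preceq g$ if $g-f$ is nondecreasing. This relation is transitive and implies $f\le g$. The following lemma is where we use the fact that each item has only one successor.

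**Lemma 3.1.** *For each item $i$ and each $s=1,\dots,T$, we have $\delta^i_{s+1}\preceq\delta^i_s$ and $\delta^i_s\le\delta^i_{s+1}+y^i_s$. If $i>1$, then also $\delta^i_s\preceq\delta^{\sigma(i)}_s$.*

*Proof.* For $i=1$, the difference $\delta^1_s(t)-\delta^1_{s+1}(t)$ is 0 for $t<s$ and $y^1_s$ for $t\ge s$, so the claims hold.

For $i>1$, we use induction on increasing $i$ and, for fixed $i$, on decreasing $s$. Put $A=\delta^i_{s+1}$ and $B=\delta^{\sigma(i)}_s$. By induction,

$$
A\preceq\delta^{\sigma(i)}_{s+1}\preceq B;
$$

when $s=T$, the first relation holds because both functions are zero. Hence $B-A$ is nondecreasing. By (5),

$$
\delta^i_s-A=\min\{y^i_s,\,B-A\},\qquad B-\delta^i_s=\max\{B-A-y^i_s,\,0\}.
$$

Both right-hand sides are nondecreasing, and the first is at most $y^i_s$. □

Because $0=\delta^i_{T+1}\preceq\delta^i_s$, each $\delta^i_s$ is nondecreasing. Thus $z^i_s$ is nonincreasing with $z^i_s(0)=1$, and $\prod_{u=1}^t\rho^i_s(u)=z^i_s(t)$.

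**Lemma 3.2.** *For all $s,t\in\{1,\dots,T\}$ and each item $i$, we have $\rho^i_s(t)\le\rho^i_{s+1}(t)$. If $i>1$, then also $\rho^{\sigma(i)}_s(t)\le\rho^i_s(t)$.*

*Proof.* By Lemma 3.1, it is enough to consider two distance functions $f\preceq g$ and show that the ratio defined by $g$ is at most the ratio defined by $f$. If $g(t)\ge1$, the former is zero. Otherwise, both functions are less than 1 at $t-1$ and at $t$, and we must show that

$$
1-\frac{g(t)-g(t-1)}{1-g(t-1)}\le1-\frac{f(t)-f(t-1)}{1-f(t-1)}.
$$

This holds because $g(t)-g(t-1)\ge f(t)-f(t-1)\ge0$ and $g(t-1)\ge f(t-1)$. □

Note that $\rho^i_s(t)=1$ for $s>t$. By Lemma 3.2, for $s=1,\dots,T+1$, we have $a_i(t)\ge s$ if and only if $\rho^i_s(t)^2<U_t$. It follows that $a_1(t)\le t$ and $a_i(t)\le a_{\sigma(i)}(t)$. Taking maxima gives $e_1(t)\le t$ and $e_i(t)\le e_{\sigma(i)}(t)$. Since the proposals are independent, we also have

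$$
\Pr[e_i(t)<s]=\prod_{u=1}^t\Pr[a_i(u)<s]=z^i_s(t)^2. \tag{6}
$$

We can now establish feasibility and bound the holding cost.

**Lemma 3.3.** *Let $(x,y)$ be feasible for (P), and let $t\in D$. Then $e(t)$ is always a schedule for $t$, and for each item $i$,*

$$
\mathbb E\big[H^i_{e_i(t),t}\big]\le\sum_{s=1}^tH^i_{st}x^i_{st}.
$$

*Proof.* Let $X^i_s=\sum_{u=s}^tx^i_{ut}$. We have $X^i_{t+1}=0$. Constraint (3) gives $X^i_s\le y^i_s+X^i_{s+1}$, and (2) gives $X^i_s\le X^{\sigma(i)}_s$ for $i>1$. Induction along (5) therefore gives $X^i_s\le\delta^i_s(t)$. Using (1), we obtain

$$
z^i_s(t)\le\sum_{u<s}x^i_{ut},\qquad s=1,\dots,t. \tag{7}
$$

In particular, $z^i_1(t)=0$, so $\rho^i_1(u)=0$ for some $u\le t$. Then $e_i(t)\ge a_i(u)\ge1$. Together with the inequalities preceding (6), this shows that $e(t)$ is a schedule.

Now write

$$
H^i_{e_i(t),t}=H^i_{tt}+\sum_{s=2}^t\big(H^i_{s-1,t}-H^i_{st}\big)\,\mathbf 1[e_i(t)<s].
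$$

The coefficients are nonnegative. By (6) and (7), the indicator for $s$ has expectation at most $\sum_{u<s}x^i_{ut}$. Substituting this bound and summing by parts gives the claim. □

The next lemma is the core of the analysis.

**Lemma 3.4.** *For each item $i$ and each $s=1,\dots,T$,*

$$
\Pr[e_i(t)=s\text{ for some }t]\le4y^i_s.
$$

*Proof.* Abbreviate $\eta=y^i_s$, $\alpha_t=z^i_s(t)$, and $\beta_t=z^i_{s+1}(t)$. By Lemma 3.1,

$$
0\le\alpha_t\le\beta_t\le1,\qquad\beta_t-\alpha_t\le\eta.
$$

Let $q_t=\alpha_t/\beta_t$, again with $0/0=0$. Then $q_0=1$, and $\alpha_t=q_t\beta_t$ for all $t$.

The sequence $e_i(t)$ is nondecreasing, and it first takes the value $s$ at time $t$ exactly when $e_i(t-1)<s$ and $a_i(t)=s$. By independence,

$$
\Pr[e_i(t)=s\text{ for some }t]=\sum_{t=1}^T\Pr[e_i(t-1)<s]\,\Pr[a_i(t)=s]. \tag{8}
$$

We claim that term $t$ of this sum equals $\beta_t^2(q_{t-1}^2-q_t^2)$. If $\alpha_{t-1}=0$, then $\alpha_t=0$ and both quantities vanish. Otherwise $\beta_{t-1}>0$, and by (6) the term is

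$$
\alpha_{t-1}^2\left(\frac{\beta_t^2}{\beta_{t-1}^2}-\frac{\alpha_t^2}{\alpha_{t-1}^2}\right)
=\beta_t^2q_{t-1}^2-\alpha_t^2=\beta_t^2(q_{t-1}^2-q_t^2).
$$

Each term is nonnegative, and $q_t=0$ whenever $\beta_t=0$. Hence $q_t\le q_{t-1}$ for all $t$, and the intervals $(q_t,q_{t-1})$ are disjoint subsets of $(0,1)$.

For $q\in(q_t,q_{t-1})$, we have $\beta_t(1-q)\le\beta_t(1-q_t)\le\eta$, so $\beta_t\le\min\{1,\eta/(1-q)\}$. The sum in (8) is therefore

$$
\sum_{t=1}^T\int_{q_t}^{q_{t-1}}2q\,\beta_t^2\,dq
\le2\int_0^1\min\Big\{1,\frac{\eta}{1-q}\Big\}^2dq
\le2\int_0^\infty\min\Big\{1,\frac\eta v\Big\}^2dv=4\eta.\qquad\square
$$

**Theorem 3.1.** *Suppose that the ordering costs $K^i_s$ are nonnegative, and that the echelon holding costs $H^i_{st}$ are nonnegative and nonincreasing in $s$. From any feasible solution $(x,y)$ of (P), one can compute, in deterministic polynomial time, a policy of cost at most $4K(y)+H(x)$. Hence, for these costs, the assembly problem has a 4-approximation algorithm, and the integrality gap of (P) is at most 4.*

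*Proof.* Let $Z$ be the holding cost of the random policy plus the sum of $K^i_s$ over all pairs $(i,s)$ such that $e_i(t)=s$ for some $t\le T$. The policy is always feasible and costs at most $Z$. By Lemmas 3.3 and 3.4, $\mathbb E[Z]\le4K(y)+H(x)$.

We derandomize by conditional expectations. Each proposal takes at most $NT+1$ values, whose probabilities are found by sorting the numbers $\rho^i_s(t)^2$. The first equality in (6) and equation (8) use only the independence of the proposals. They therefore let us evaluate $\mathbb E[Z]$ in polynomial time after any of the proposals have been fixed. We fix $a(1),\dots,a(T)$ in turn, each time choosing a value of positive probability that does not increase the conditional expectation. □

The constant in Lemma 3.4 cannot be improved for this procedure. Take one item, $y\equiv1/k$, and $s+k-1\le T$. Then (8) equals

$$
\frac{2k-1}{k^2}+\frac1{k^2}\sum_{m=1}^{k-1}\frac{2m^2-1}{(m+1)^2}=\frac{4-o(1)}k .
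$$

The same example shows why the ratios are squared. Without the square, the probability would be $(1+\frac12+\dots+\frac1k)/k$. With an exponent $\gamma>1$, the proof of Lemma 3.4 gives the factor $\gamma^2/(\gamma-1)$, which is smallest at $\gamma=2$.

### 3.2. Aggregation and distribution trees.

In the *aggregation problem*, node $i$ of the tree can pay $K^i_s\ge0$ to send all of the messages it holds to $\sigma(i)$ in period $s$. A message is delivered when the root sends it. Messages may wait at any node and may cross several links in one period. Message $m$ appears at node $i_m$ in period $\tau_m$ and must be delivered by period $T$. Delivery in period $t$ costs $W_m(t)\ge0$, which is nondecreasing in $t$.

Reversing time gives a *distribution problem*. The root orders from a supplier, every other node orders from its parent, and demands may occur at any node. The holding cost of a demand is a nonnegative, nonincreasing function of the period in which its units reached the root. Examples are a holding rate common to all nodes, and a shelf life counted from production.

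For stationary costs, a reduction from aggregation to assembly is reported by Bienkowski et al. [3], who credit it to Chaves. A reduction of the same kind works here.

**Corollary 3.1.** *The aggregation and distribution problems just described have 4-approximation algorithms.*

*Proof.* It suffices to treat aggregation. Add a period 0 in which all orders are free, and place a demand in each period $1,\dots,T$. Put $W_m(T+1)=W_m(T)+1+4\sum_{i,s}K^i_s$, and define

$$
H^i_{st}=\sum_{m:\ i_m=i,\ s<\tau_m\le t}\big(W_m(t+1)-W_m(t)\big).
$$

These costs are nonnegative and nonincreasing in $s$.

Identify transmissions with orders, and include all orders in period 0. For a given set of orders, let $e(t)$ be the coordinatewise latest schedule for $t$ that uses only these orders. Message $m$ is delivered by period $t$ if and only if there is a nondecreasing sequence of transmission times in $[\tau_m,t]$ along its path to the root. Such a sequence extends to a schedule by assigning period 0 to all other nodes, so it exists if and only if $e_{i_m}(t)\ge\tau_m$.

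Thus, when all messages are delivered, the aggregation cost equals the assembly cost plus the constant $\sum_mW_m(\tau_m)\ge0$. Ordering every item in every period has assembly cost $\sum_{i,s}K^i_s$. By the choice of $W_m(T+1)$, a 4-approximate policy therefore delivers every message. □

## 4. The assembly problem with back orders.

We now allow the end product to be delivered late, but no later than period $T$. Throughout this section, costs accrue at per-period rates. A unit of item $i$ that stays in the system from period $u$ to period $u+1$ incurs an echelon holding cost $h^i_u\ge0$. A unit of demand that stays unmet over the same step costs $p_u\ge0$. Put

$$
h^i_{sr}=\sum_{u=s}^{r-1}h^i_u,\qquad p_{tr}=\sum_{u=t}^{r-1}p_u.
$$

For each $t\in D$, a policy chooses a *delivery period* $r\ge t$ and a schedule $e$ for $r$. It pays $d_t(p_{tr}+\sum_ih^i_{e_ir})$ for this demand, and it pays for orders as before. Given the orders, all units of a demand have the same cheapest option, so again there is no need to split demands.

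Our algorithm has two phases. The first fixes the delivery periods and buys certain orders close to them. The second applies Theorem 3.1 to the resulting instance without back orders.

### 4.1. A linear program.

Let $I=[\ell_I,r_I]$ range over the intervals of periods. The variable $w_I$ indicates that the demands in $I$ are delivered together in period $r_I$. The variables $x^i_{sI}$ describe their schedule, and are zero for $s>r_I$. All variables are nonnegative.

$$
\text{minimize}\quad K(y)+\sum_I\sum_{t\in I}d_t\Big(p_{tr_I}w_I+\sum_i\sum_{s\le r_I}h^i_{sr_I}x^i_{sI}\Big) \tag{P1}
$$

$$
\text{subject to}\quad\sum_{I\ni t}w_I=1\qquad\text{for all }t, \tag{9}
$$

$$
\sum_sx^i_{sI}=w_I\qquad\text{for all }i,I, \tag{10}
$$

$$
\sum_{u\ge s}x^i_{uI}\le\sum_{u\ge s}x^{\sigma(i)}_{uI}\qquad\text{for all }i>1,\ s,\ I, \tag{11}
$$

$$
\sum_{I\ni t}x^i_{sI}\le y^i_s\qquad\text{for all }i,s,t. \tag{12}
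$$

Constraints (9) and (12) are imposed for every period $t$, including those without demand.

**Lemma 4.1.** *The optimal value of (P1) is at most the cost of any policy.*

*Proof.* Fix a policy, and let $y$ indicate its orders. Let $\pi(r)$ be the minimum of $\sum_ih^i_{e_ir}$ over the schedules for $r$ that use only these orders, or $\infty$ if there are none. Since $D\ne\emptyset$, we have $\pi(T)<\infty$.

For every period $t$, let $r(t)$ be the smallest minimizer of $p_{1r}+\pi(r)$ over $r\ge t$. As $p_{tr}=p_{1r}-p_{1t}$, this is a cheapest delivery period for $t$. If $t\le t'\le r(t)$, then $r(t')=r(t)$. Hence each nonempty set $\{t:r(t)=r\}$ is an interval ending at $r$, and these intervals partition the horizon.

Give each of these intervals weight 1 and a schedule attaining $\pi(r)$. This solution is feasible and costs no more than the policy. □

Fix an optimal solution $(w,x,y)$ and discard the intervals of weight zero. By (10), (11), and (4), each remaining interval $I$ has a distribution $Q_I$ over at most $NT$ schedules for $r_I$, with marginals $x^i_{sI}/w_I$. For $t\in I$, put

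$$
c_t(I,e)=p_{tr_I}+\sum_ih^i_{e_ir_I},\qquad\bar c_t(I)=\mathbb E_{e\sim Q_I}[c_t(I,e)].
$$

The optimal value of (P1) is then $K(y)+C$, where $C=\sum_td_t\sum_{I\ni t}w_I\bar c_t(I)$.

### 4.2. Choosing the delivery periods.

Each demand will take its delivery period from the latest third of its fractional deliveries. The schedules of the other two thirds are then ready in time, and the second phase can use them.

Fix a total order $<$ on the intervals in which $r_I<r_J$ implies $I<J$. For $t\in I$, define

$$
w^+_{It}=\min\Big\{w_I,\ \max\Big\{0,\ \tfrac13-\sum_{J\ni t,\ J>I}w_J\Big\}\Big\},\qquad w^-_{It}=w_I-w^+_{It}.
$$

Both numbers are zero for $t\notin I$. They have three properties.

(a) For each $t$, we have $\sum_Iw^+_{It}=1/3$ and $\sum_Iw^-_{It}=2/3$. This follows from (9).

(b) If $w^+_{It}>0$ and $w^-_{Jt}>0$, then $r_J\le r_I$. Indeed, when $w^+_{It}>0$, every $J>I$ that contains $t$ has $w^+_{Jt}=w_J$.

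(c) If $t\in I$ and $t<T$, then $w^+_{I,t+1}\le w^+_{It}$. This is clear if $t+1\notin I$. Otherwise, every $J>I$ that contains $t$ also contains $t+1$.

Write $C=C^++C^-$, where $C^\pm=\sum_td_t\sum_{I\ni t}w^\pm_{It}\bar c_t(I)$.

A *run* is a triple $(R,I,e)$ in which $R$ is a nonempty initial segment of $I$, $w^+_{It}>0$ for all $t\in R$, and $e$ is in the support of $Q_I$. Its *local orders* are the pairs $(i,e_i)$ with $e_i\in I$. Its cost is

$$
\sum_{i:\ e_i\in I}K^i_{e_i}+\sum_{t\in R}d_t\,c_t(I,e).
$$

A *cover* is a collection of runs whose segments $R$ partition the horizon. There are polynomially many runs, so a cheapest cover can be found by a shortest path computation. This is the first phase of the algorithm.

**Lemma 4.2.** *There is a cover of cost at most $3K(y)+3C^+$.*

*Proof.* We construct random intervals $I(1),\dots,I(T)$ with $\Pr[I(t)=I]=3w^+_{It}$. Draw $I(1)$ from this distribution. Given $I(t)=I$, keep $I(t+1)=I$ with probability $w^+_{I,t+1}/w^+_{It}$, which is at most 1 by (c). Otherwise, switch to an interval $J$ with $\ell_J=t+1$, chosen with probability proportional to $w^+_{J,t+1}$.

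By induction, each interval with $\ell_I\le t$ has the required probability at time $t+1$. By (a), the probability of a switch is then $3\sum_{J:\ell_J=t+1}w^+_{J,t+1}$. So the switch is well defined whenever it can occur, and the intervals starting at $t+1$ have the required probabilities too.

Each interval $I$ that is visited is visited on an initial segment of $I$. Giving it an independent schedule drawn from $Q_I$ produces a cover. The probability that $I$ is visited is $3w^+_{I\ell_I}\le3w_I$. The expected cost of the local orders is therefore at most

$$
3\sum_I\sum_i\sum_{s\in I}K^i_sx^i_{sI}=3\sum_{i,s}K^i_s\sum_{I\ni s}x^i_{sI}\le3K(y),
$$

where we used (12) with $t=s$. The remaining cost has expectation $3C^+$. □

### 4.3. Analysis of the algorithm with back orders.

Fix a cheapest cover, and let $L$ be the set of its local orders. If $t$ belongs to the run $(R,I,e)$, we deliver its demand in period $r(t)=r_I$.

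Now form an instance without back orders. Its demands are $d'_r=\sum_{t:r(t)=r}d_t$, and its holding costs are $d'_rh^i_{sr}$. The orders in $L$ are free, and all other orders keep their costs. Define $y'$ to be 1 on $L$ and $\frac32y$ elsewhere. In the new instance, the ordering cost of $y'$ is at most $\frac32K(y)$.

**Lemma 4.3.** *Let $t$ belong to the run $(R,I,e)$. There is a random schedule $g$ for $r_I$ whose marginals fit under $y'$, and for which*

$$
\mathbb E[c_t(I,g)]\le c_t(I,e)+\frac32\sum_{J\ni t}w^-_{Jt}\,\bar c_t(J).
$$

*Proof.* Draw an interval $J$ with probability $\frac32w^-_{Jt}$, and then a schedule $f$ from $Q_J$. By (b), we have $t\le r_J\le r_I$. Let $e'_i=e_i$ if $e_i\ge\ell_I$, and let $e'_i=0$ otherwise. Then $e'_i\le e'_{\sigma(i)}$ for $i>1$. Hence the coordinatewise maximum $g$ of $f$ and $e'$ is a schedule for $r_I$.

The marginals of $g$ are at most $y'=1$ on $L$. If $(i,s)\notin L$, then $g_i=s$ implies $f_i=s$. By (12), the probability of this is

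$$
\frac32\sum_{J\ni t}w^-_{Jt}\frac{x^i_{sJ}}{w_J}\le\frac32y^i_s.
$$

For the cost, we claim that

$$
h^i_{g_ir_I}\le h^i_{e_ir_I}+h^i_{f_ir_J}\qquad\text{for every item }i. \tag{13}
$$

If $e_i\ge\ell_I$, this follows from $g_i\ge e_i$. Otherwise, $g_i=f_i$ and $e_i<\ell_I\le t\le r_J\le r_I$, so

$$
h^i_{g_ir_I}=h^i_{f_ir_J}+h^i_{r_Jr_I}\le h^i_{f_ir_J}+h^i_{e_ir_I}.
$$

Summing (13) over the items and adding $p_{tr_I}$ gives $c_t(I,g)\le c_t(I,e)+c_t(J,f)$. Taking expectations completes the proof. □

**Theorem 4.1.** *Consider the assembly problem with back orders of the end product, arbitrary nonnegative ordering costs $K^i_s$, and nonnegative per-period echelon holding and back order rates. This problem has a deterministic 9-approximation algorithm.*

*Proof.* For each $r$ with $d'_r>0$, average the marginals given by Lemma 4.3 over the periods $t$ with $r(t)=r$, using the weights $d_t/d'_r$. The average is a fractional schedule for $r$ that fits under $y'$. We thus obtain a feasible solution $(x',y')$ of (P) for the new instance. All of the distributions involved have supports of polynomial size, so $x'$ can be computed in polynomial time.

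Apply Theorem 3.1 to $(x',y')$, and serve demand $t$ in period $r(t)$ by the schedule obtained for that period. In the original instance, we must also pay for the orders in $L$ and for the back orders. By Lemma 4.3, these two amounts and the holding cost of $x'$ add up to at most the cost of the cover plus $\frac32C^-$. By Lemma 4.2, the total cost is at most

$$
4\cdot\tfrac32K(y)+3K(y)+3C^++\tfrac32C^-\le9K(y)+3C.
$$

By Lemma 4.1, this is at most nine times the optimal cost. □

## 5. Conclusions.

With monotone echelon holding costs, the assembly problem can be approximated within a constant factor however the ordering costs vary over time. The set cover obstacle in the JRP comes from the requirement that orders be simultaneous, and it disappears once components may wait between stages.

We do not know the exact integrality gap of (P) under these costs. The example after Theorem 3.1 limits only our rounding procedure, and a factor of 2, as in [12], is not ruled out. It would also be useful to have a primal-dual algorithm that avoids solving the LP.

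Our proofs leave several models untouched. Lemma 3.1 needs each component to have a single successor. Lemma 3.3 needs monotone costs, so per-unit prices can be included only when they create no incentive to buy early. Finally, §4 uses per-period rates, both to group demands into intervals and to prove (13). Whether the assembly problem admits a constant guarantee under the general monotone back order costs that [12] allows for the JRP is a natural next question.
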